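# Lexicographic and Non-Lexicographic Margins in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a homogeneous network minimizes the exponential loss under a diverging norm constraint, its smallest margin tends to the maximum. The limit has been expected to be "lexicographic": to go on and maximize the second smallest margin, then the third, and so forth. We ask how far up this list the expectation holds for typical data, and answer the question for wide two-layer ReLU networks. Let $\gamma_1<\gamma_2<\cdots$ be the distinct margins of the lexicographic solution. For almost every dataset, the limit attains every lexicographic margin up to $2\gamma_2-\gamma_1$. It then maximizes an explicit quantity that is not a margin, and that measures how much the second margin gains when the neurons rotate. The threshold is sharp. On open sets of datasets the third margin tends to exactly $2\gamma_2-\gamma_1$, although an arbitrarily larger value is available at no cost to the first two.

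## 1 Introduction

An overparameterized network can fit its training set in many ways, and its predictions on new inputs depend on which fit is selected. A basic model of this selection is the *constrained path*: minimize the training loss over a norm ball and let the radius diverge. For homogeneous classifiers, the limit maximizes the smallest margin.

This determines the predictor of a Euclidean linear model, but a ReLU network can have many max-margin solutions. The exponential loss suggests a rule for choosing among them. A sample with a smaller margin contributes exponentially more to the loss, so the margins should be maximized one after another, from the smallest upward. The outcome of this rule is the *lexicographic max-margin* solution.

We ask: **for typical data, up to which margin does the constrained path follow the lexicographic rule, and what does it do after that?** We first review what is known.

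**The constrained path and the smallest margin:** Rosset et al. (2004a;b) proved margin maximization for linear models. Wei et al. (2019) and Nacson et al. (2019) extended it to homogeneous models, and Xu et al. (2021) allowed weighted samples.

**The constrained path and the higher margins:** The lexicographic rule is correct when the attainable margin vectors form a polytope (Rosset et al., 2004a). Related results hold for exponential penalties in linear programming (Cominetti & San Martín, 1994) and, under additional hypotheses, in convex programming (Alvarez, 2000). Nacson et al. (2019, Theorem 4) stated the rule for all continuous homogeneous models.

The closest work to ours is that of Abernethy et al. (2024), who study the exponential loss over an abstract set of vectors. They prove the rule for "lexicographically stable" sets, and show that it fails on a particular union of two segments. They also give an unstable convex set, in which a sacrifice of order $\varepsilon^2$ in one coordinate buys a gain of order $\varepsilon$ in another. A failure of the analogous rule for $\ell_p$ approximation on convex sets goes back to Egger & Huotari (1989). Without stability, Abernethy et al. guarantee the two smallest entries of the margin vector. These entries are counted with multiplicity, so with two or more support vectors the guarantee concerns only $\gamma_1$.

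These results leave open whether the rule can fail for a neural network, whether a failure can survive a perturbation of the data, and which margins are safe. Here we settle all three questions for two-layer networks.

**Optimal sets of ReLU networks:** Wide two-layer networks admit a convex reformulation (Pilanci & Ergen, 2020). Its optimal set is a polytope that uses finitely many neuron directions (Mishkin & Pilanci, 2023) and can contain different predictors (Kim et al., 2025). We use this description, together with the generic regularity of semialgebraic convex programs (Bolte et al., 2011).

### Contributions

We consider bias-free two-layer ReLU networks with more hidden units than samples. Let $\gamma_1<\gamma_2<\cdots$ be the distinct lexicographic margins, and put

$$\tau=2\gamma_2-\gamma_1 .$$

For almost every dataset, we prove two positive results.

- Every lexicographic margin that is at most $\tau$ is attained in the limit, and all other margins are at least $\tau$. See Theorem 1.
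- Subject to this, the limit maximizes an explicit *sensitivity*. Where the network is differentiable, this is a quadratic form in its neural tangent kernel. It takes priority over all margins above $\tau$. See Theorem 2.

We then show that the threshold cannot be raised.

- In every dimension $d\ge5$ there are open sets of datasets on which the limiting margins are exactly $\gamma_1,\gamma_2,\tau$, while $\gamma_3/\tau$ is as close as we like to any prescribed number greater than one. Thus Theorem 4 of Nacson et al. (2019) fails for a standard architecture, on a set of positive measure. See Theorem 3.

Finally, for ReLU networks of any depth and width, the value $\gamma_2$ is attained for almost every dataset. See Proposition 1.

The value of $\tau$ has a short explanation. At radius $\rho$, the samples at margin $\gamma_2$ have loss $\varepsilon\approx e^{-\rho^2(\gamma_2-\gamma_1)}$ relative to the support vectors. They rotate the neurons by angles of order $\varepsilon$, which lowers the relative loss by an amount of order $\varepsilon^2$. This gain differs between max-margin solutions, and $\varepsilon^2$ is the relative loss of a sample at margin $2\gamma_2-\gamma_1$.

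## 2 Preliminaries and Basic Results

Fix $d\ge2$ and labels $y_1,\dots,y_N\in\{\pm1\}$. A dataset is a point $X=(x_1,\dots,x_N)\in\mathbb R^{Nd}$. We write $|\cdot|$ for the Euclidean norm, $\sigma(s)=\max(s,0)$, and $\mathbf 1$ for the all-ones vector. The model is

$$F_\theta(x)=\sum_{k=1}^{W}a_k\,\sigma(w_k\cdot x),\qquad \|\theta\|^2=\frac12\sum_{k=1}^W\left(a_k^2+|w_k|^2\right),\qquad W\ge N+1 .$$

Its margin vector $f(\theta)\in\mathbb R^N$ has entries $f_n(\theta)=y_nF_\theta(x_n)$. By the AM–GM inequality and Carathéodory's theorem,

$$K:=\{f(\theta):\|\theta\|\le1\}=\operatorname{conv}\left\{\big(s\,y_n\sigma(u\cdot x_n)\big)_{n}: s=\pm1,\ |u|=1\right\}.$$

We assume *general position*: any $\min(d,N)$ inputs are linearly independent. The functions $u\mapsto\sigma(u\cdot x_n)$ then have their kinks on distinct hyperplanes, so they are linearly independent. Hence the compact convex set $K$ contains a neighborhood of the origin.

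### 2.1 The Constrained Path

Following Nacson et al. (2019), we define

$$\Theta_c(\rho)=\arg\min_{\|\theta\|\le1}\sum_{n=1}^N\exp\big(-f_n(\rho\theta)\big),$$

and note that $f_n(\rho\theta)=\rho^2f_n(\theta)$. The limit set $\Theta_c^\infty$ consists of all limits of sequences $\theta_i\in\Theta_c(\rho_i)$ with $\rho_i\to\infty$. The loss lies between its largest term and $N$ times that term. Consequently every element of $\Theta_c^\infty$ is a max-margin solution, that is, a maximizer of $\min_n f_n$ over the unit ball.

### 2.2 The Lexicographic Margins

Compare two vectors by sorting the entries of each in increasing order and using dictionary order. Let $z^*$ be a maximal element of $K$. Its distinct entries are the *levels* $0<\gamma_1<\gamma_2<\cdots$, and we set $S_k=\{n:z_n^*=\gamma_k\}$.

**Lemma 1.** *Let $z\in K$ with $z\neq z^*$, and let $\zeta=\min\{z_n:z_n\ne z_n^*\}$. Then $z_n^*>\zeta$ whenever $z_n\ne z_n^*$. In particular, $z^*$ is unique.*

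*Proof.* Suppose that $\zeta^*=\min\{z_n^*:z_n\ne z^*_n\}$ is at most $\zeta$. Then $(z+z^*)/2\in K$ exceeds $\zeta^*$ in every coordinate where $z$ and $z^*$ differ. It has the same entries below $\zeta^*$ as $z^*$, and fewer entries equal to $\zeta^*$. This contradicts maximality. If $z$ were also maximal, we would have both $\zeta^*>\zeta$ and $\zeta>\zeta^*$. ∎

The lexicographic max-margin solutions are the $\theta$ with $\|\theta\|\le1$ and $f(\theta)=z^*$.

### 2.3 The Dual Problem

For $\lambda\in\mathbb R^N$ define

$$\phi_\lambda(u)=\sum_n\lambda_ny_n\sigma(u\cdot x_n),\qquad h(\lambda)=\max_{|u|=1}|\phi_\lambda(u)|=\max_{z\in K}\lambda\cdot z .$$

The function $h$ is a norm. When $h(\lambda)=1$, a *contact* of $\lambda$ is a pair $(s,u)$ with $s=\pm1$, $|u|=1$ and $s\phi_\lambda(u)=1$. The following fact is standard (cf. Mishkin & Pilanci, 2023).

**Lemma 2.** *If $h(\lambda)=1$, then $\lambda$ has finitely many contacts. If also $\|\theta\|\le1$ and $\lambda\cdot f(\theta)=1$, then every nonzero unit of $\theta$ has $|a_k|=|w_k|$, and $(\operatorname{sign}a_k,\,w_k/|w_k|)$ is a contact.*

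*Proof.* The function $\phi_\lambda$ is linear on each of finitely many closed convex cones covering $\mathbb R^d$. Two distinct contacts $(s,u),(s,u')$ in one cone would give $s\phi_\lambda(u+u')=2>|u+u'|$, which is impossible. The second claim is the equality case of $1=\sum_ka_k\phi_\lambda(w_k)\le\sum_k|a_k||w_k|\le\|\theta\|^2\le1$. ∎

For a positive vector $b$, let $X^b=(x_1/b_1,\dots,x_N/b_N)$. The minimax theorem gives

$$V(b):=\max_{\lambda\in D}\,b\cdot\lambda=\frac1{\gamma_1(X^b)},\qquad D=\{\lambda\ge0:h(\lambda)\le1\}.\tag{1}$$

Let $\lambda^*$ be a maximizer for $b=\mathbf 1$, and let $(s_j,u_j)$ be its contacts. Define the matrix $A$ by $A_{nj}=s_jy_n\sigma(u_j\cdot x_n)$, so that $A^\top\lambda^*=\mathbf 1$.

Every max-margin solution satisfies $1\ge\lambda^*\cdot f(\theta)\ge\gamma_1V(\mathbf 1)=1$. It therefore has margin $\gamma_1$ on the support of $\lambda^*$, and Lemma 2 gives

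$$F_\theta(x)=\sum_jc_j(\theta)\,s_j\sigma(u_j\cdot x),\qquad f(\theta)=A\,c(\theta).\tag{2}$$

Here the *mass* $c_j(\theta)$ is the sum of $a_k^2$ over the units at contact $j$.

A contact can lie on a kink of the activation. Let $Z_j=\{n:u_j\cdot x_n=0\}$. For $\xi\in\mathbb R^N$, the directional derivative of $s_j\phi_\xi$ at $u_j$ is

$$\psi_{j,\xi}(r)=s_j\sum_{n:\,u_j\cdot x_n>0}\xi_ny_n\,r\cdot x_n+s_j\sum_{n\in Z_j}\xi_ny_n\,\sigma(r\cdot x_n).$$

Since $s_j\phi_{\lambda^*}(u)\le|u|$, with equality at $u_j$, the function $Q_j(r)=u_j\cdot r-\psi_{j,\lambda^*}(r)$ is nonnegative. Its linear part must therefore vanish on the orthogonal complement of $\{x_n:n\in Z_j\}$. These vectors are linearly independent, so there are unique coefficients $\kappa_{jn}^\pm\ge0$ with

$$Q_j(r)=\sum_{n\in Z_j}\left(\kappa^+_{jn}\,\sigma(r\cdot x_n)+\kappa^-_{jn}\,\sigma(-r\cdot x_n)\right).\tag{3}$$

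### 2.4 Generic Datasets

**Definition 1 (Generic dataset).** A dataset in general position is *generic* if the following hold on a neighborhood of it.

1. The vector $z^*$ is a $C^2$ function of $X$, and the sets $S_k$ are constant.
2. The rank of $\nabla^2V(\mathbf 1)$ is constant.
3. The contacts of $\lambda^*$ are constant in number and vary continuously. The signs, in $\{-,0,+\}$, of all $u_j\cdot x_n$, all $\kappa^\pm_{jn}$ and all minors of $A$ are constant.

By the first condition, $V$ is $C^2$ near $\mathbf 1$. The maximizer in (1) is then unique and equals $\lambda(b):=\nabla V(b)$, so the other two conditions are well defined.

**Lemma 3.** *The generic datasets form an open set whose complement has Lebesgue measure zero.*

**Lemma 4.** *Let $X$ be generic, and let $\mathcal T=\{\xi\in\mathbb R^N:A^\top\xi=0,\ \xi_n=0\text{ for }n\notin S_1\}$.*

*(a) The support of $\lambda(b)$ is $S_1$ for all $b$ near $\mathbf 1$. There is a vector $c^\circ$ with positive entries such that $(Ac^\circ)_n=\gamma_1$ for $n\in S_1$.*

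*(b) The range of $\nabla^2V(\mathbf 1)$ is $\mathcal T$, and $\lambda(b)=\lambda^*$ for all $b\in\mathbf 1+\mathcal T^\perp$ near $\mathbf 1$.*

Both lemmas are proved in Appendix A. Lemma 4 is a form of the generic strict complementarity and partial smoothness of Bolte et al. (2011). If $z^*$ has a single level, part (a) shows that every max-margin solution is lexicographic. In Section 3 we therefore assume that there are at least two levels.

## 3 Two-Layer Networks

Throughout this section, $X$ is generic.

### 3.1 A Second-Order Condition on the Constrained Path

The vector $\lambda^*$ certifies the optimality of $\gamma_1$. We need the corresponding certificate for $\gamma_2$.

**Definition 2 (Second multiplier).** A vector $\eta\in\mathbb R^N$ is a *second multiplier* if it vanishes outside $S_1\cup S_2$, its restriction to $S_2$ is a probability vector, $A^\top\eta\le0$, and $\eta\cdot z^*=0$.

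**Lemma 5.** *Second multipliers exist, and any two differ by an element of $\mathcal T$.*

*Proof.* See Appendix B. ∎

**Definition 3 (Sensitivity).** For $\xi\in\mathbb R^N$ and a max-margin solution $\theta$, let

$$R_j(\xi)=\max\left\{2\psi_{j,\xi}(r)-|r|^2:\ r\perp u_j,\ Q_j(r)=0\right\},\qquad \mathcal R_\xi(\theta)=\sum_jc_j(\theta)R_j(\xi).$$

If $Z_j$ is empty, $R_j(\xi)$ is the squared norm of the component of $\nabla\phi_\xi(u_j)$ orthogonal to $u_j$. In general, it measures how much neuron $j$ can gain by rotating when the sample weights are perturbed in the direction $\xi$.

To make this precise, fix a small closed spherical cap $U_j$ centered at $u_j$, on which $u\cdot x_n\neq0$ for all $n\notin Z_j$. Put $h_j(\lambda)=\max_{u\in U_j}s_j\phi_\lambda(u)$. Let $(s_j,u_j(b))$ be the contacts of $\lambda(b)$, and let $A(b)_{nj}=s_jy_n\sigma(u_j(b)\cdot x_n)$. These are the contacts of the dataset $X^b$ and, up to a positive scaling of the rows, its matrix. Definition 1 therefore applies to them.

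**Lemma 6.** *As $b\to\mathbf 1$, $\varepsilon\downarrow0$ and $\xi\to\bar\xi$,*

$$h_j\big(\lambda(b)+\varepsilon\xi\big)=1+\varepsilon\,\big(A(b)^\top\xi\big)_j+\frac{\varepsilon^2}{2}\big(R_j(\bar\xi)+o(1)\big).$$

*Proof.* See Appendix C. ∎

The lemma assumes no relation between $\varepsilon$ and $|b-\mathbf 1|$. This matters because the effects we need to resolve are exponentially small in $\rho^2$, while the path may approach its limit much more slowly. The moving base point $\lambda(b)$ absorbs the slow motion. This leads to our main inequality.

**Lemma 7.** *Let $\theta^\infty\in\Theta_c^\infty$, let $z=f(\theta^\infty)$, and let $\eta$ be a second multiplier. There are radii $\rho_i\to\infty$, positive vectors $\lambda^i$ and a vector $\bar\eta$ with the following properties, where $\varepsilon_i=\sum_{n\notin S_1}\lambda_n^i$.*

*(a) $\lambda_n^i=\exp\big(-\rho_i^2(z_n-\gamma_1+o(1))\big)$ for all $n$, and $\varepsilon_i\to0$.*

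*(b) $\bar\eta_n=\lim_i\lambda_n^i/\varepsilon_i$ for $n\notin S_1$. Moreover, $A^\top\bar\eta\le0$, $\bar\eta\cdot z=0$ and $\bar\eta-\eta\perp\mathcal T$.*

*(c) For every max-margin solution $\theta'$, with $z'=f(\theta')$,*

$$\sum_{n:\,z'_n\ne z_n}\lambda_n^i\big(z_n'-z_n+o(1)\big)+\frac{\varepsilon_i^2}2\Big(\mathcal R_{\bar\eta}(\theta')-\mathcal R_{\bar\eta}(\theta^\infty)+o(1)\Big)\le0 .\tag{4}$$

*Proof.* See Appendix D. ∎

The samples with $z'_n=z_n$ contribute nothing to (4), not even an error term.

### 3.2 The Constrained Path Is Lexicographic up to $2\gamma_2-\gamma_1$

Recall that $\tau=2\gamma_2-\gamma_1$. The solutions that are lexicographic up to $\tau$ form the set

$$\Theta_\tau=\left\{\theta:\ \|\theta\|\le1,\quad f_n(\theta)=z_n^*\ \text{ if }z_n^*\le\tau,\quad f_n(\theta)\ge\tau\ \text{ if }z_n^*>\tau\right\}.$$

**Theorem 1.** *For every generic dataset, $\Theta_c^\infty\subseteq\Theta_\tau$.*

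*Proof.* Let $\theta^\infty\in\Theta_c^\infty$ and $z=f(\theta^\infty)$. We may assume that $z\neq z^*$. Define $\zeta$ as in Lemma 1. By that lemma, it suffices to show that $\zeta\ge\tau$.

Let $I=\{n:z_n=\zeta\ne z_n^*\}$, which is disjoint from $S_1$, and let $\Lambda_i=\sum_{n\in I}\lambda_n^i$. Apply (4) with $z'=z^*$. By Lemma 1, the terms with $n\in I$ have positive limiting coefficients. By Lemma 7(a), the other terms of the sum are exponentially smaller. Hence

$$\Lambda_i=O(\varepsilon_i^2).\tag{5}$$

Suppose that $\zeta<\gamma_2$. Then $z_n>\zeta$ for all $n\notin S_1\cup I$, so $\Lambda_i/\varepsilon_i\to1$. This contradicts (5), because $\varepsilon_i\to0$.

Thus $\zeta\ge\gamma_2$, and so $z_n\ge\gamma_2$ for every $n\notin S_1$. Comparing the exponential rates in (5) gives $\zeta-\gamma_1\ge2(\gamma_2-\gamma_1)$. ∎

**Connection to previous results:** Theorem 1 assumes neither polyhedrality nor stability, and places no limit on the number of levels below $\tau$. If all entries of $z^*$ are at most $\tau$, it gives the full lexicographic rule.

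### 3.3 At the Threshold, the Constrained Path Maximizes Sensitivity

The lexicographic rule would next maximize the smallest margin above $\tau$. The constrained path uses a different criterion.

**Theorem 2.** *For every generic dataset and every second multiplier $\eta$,*

$$\Theta_c^\infty\subseteq\arg\max_{\theta\in\Theta_\tau}\mathcal R_\eta(\theta).$$

*Proof.* We use the notation of Lemma 7. By Theorem 1, $z=z^*$ on $S_1\cup S_2$, and $z_n>\gamma_2$ elsewhere. Parts (a) and (b) of Lemma 7 then show that $\bar\eta$ is a second multiplier. By Lemma 5, $\bar\eta-\eta\in\mathcal T$. Since also $\bar\eta-\eta\perp\mathcal T$, we have $\bar\eta=\eta$. Furthermore,

$$\varepsilon_i^2=\exp\big(-\rho_i^2(\tau-\gamma_1+o(1))\big).$$

Take $\theta'\in\Theta_\tau$ and an index $n$ with $z_n'\ne z_n$. Both numbers are at least $\tau$. If $z_n=\tau$, the corresponding term of (4) is eventually positive. If $z_n>\tau$, it is $o(\varepsilon_i^2)$. Dividing (4) by $\varepsilon_i^2$ and passing to the limit gives $\mathcal R_\eta(\theta')\le\mathcal R_\eta(\theta^\infty)$. ∎

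**Theorem 2 implications:** The objective and the margin constraints are linear in the masses $c_j$. When they determine the masses uniquely, they determine the limiting predictor on all inputs, by (2).

The objective has a familiar form away from kinks. For $\theta\in\Theta_\tau$ we have $c(\theta)\cdot A^\top\eta=0$, so $\phi_\eta(u_j)=0$ whenever $c_j(\theta)>0$. If $Z_j$ is empty for these $j$, then $\nabla\phi_\eta(u_j)\perp u_j$ by Euler's identity, and

$$\mathcal R_\eta(\theta)=\Big|\sum_n\eta_n\nabla_\theta f_n(\theta)\Big|^2=\sum_{n,n'}\eta_n\eta_{n'}\,\big\langle\nabla_\theta f_n(\theta),\nabla_\theta f_{n'}(\theta)\big\rangle .$$

The constrained path thus prefers the network whose tangent kernel gives the second multiplier the largest norm.

**Extension:** The proofs use only margin maximization, first-order optimality over $K$, and the exponential rate of the loss derivative. They apply unchanged to the logistic loss and to any fixed positive sample weights. Nacson et al. (2019) asked whether such weights can influence the limit. In the present setting they influence neither $\Theta_\tau$ nor $\mathcal R_\eta$. The results also hold for vanishing weight decay, since a regularized minimizer is a constrained minimizer at its own norm.

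### 3.4 The Threshold Is Sharp

We now show that the sensitivity can oppose the remaining margins, and can hold one of them exactly at $\tau$.

**Theorem 3.** *Let $d\ge5$, $N=5d+7$, $\Gamma_2>1$, $\Gamma_3>2\Gamma_2-1$ and $\delta>0$. There are labels and a nonempty open set of generic datasets on which the following hold for every width $W\ge N+1$.*

1. *All lexicographic max-margin solutions compute the same function $F^*$. It has three margin levels, and $|\gamma_k/\gamma_1-\Gamma_k|<\delta$ for $k=2,3$.*
2. *All elements of $\Theta_c^\infty$ compute the same function $F^\infty$. Its margins are $\gamma_1$ on $S_1$, $\gamma_2$ on $S_2$, and $2\gamma_2-\gamma_1<\gamma_3$ on $S_3$.*
3. *$F^*$ and $F^\infty$ have opposite signs on a nonempty open set of inputs.*

*Proof.* See Appendix E. ∎

In the construction, sixteen neurons lie at the vertices of a four-dimensional box, so their masses form a function on $\{\pm1\}^4$. The support vectors fix its Fourier coefficients of degree at most two. Five samples at the second level fix those of degree three. One coefficient remains, and the last sample and the sensitivity pull it in opposite directions.

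Taking $\Gamma_3$ close to $2\Gamma_2-1$ shows that the threshold in Theorem 1 is optimal. Taking $\Gamma_2$ close to $1$ and $\Gamma_3$ large shows how far the two solutions can differ. All limiting margins can be below $1.01\gamma_1$ while the last lexicographic margin exceeds $100\gamma_1$.

**Connection to previous results:** The model is continuous and 2-homogeneous, so Theorem 3 contradicts Theorem 4 of Nacson et al. (2019). The gap is in the second case of the auxiliary lemma in their Appendix E.3. There, positivity of a margin deficit $\epsilon_i$ is used to conclude that $\exp(\rho_i^\alpha\epsilon_i)>N$ for large $i$, although $\epsilon_i$ tends to zero.

## 4 Deeper Networks

For deep or narrow networks, the set $K$ need not be convex. The levels $\gamma_k$ are still well defined, and the first two are still attained.

**Proposition 1.** *Consider a bias-free feedforward ReLU network of any fixed depth and widths. For almost every dataset with $\gamma_1>0$, all lexicographic solutions have the same set $S_1$. Every $\theta\in\Theta_c^\infty$ has margin $\gamma_1$ on $S_1$ and, if there is a second level, satisfies $\min_{n\notin S_1}f_n(\theta)=\gamma_2$.*

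The proof is in Appendix F.

## 5 Summary

For wide two-layer ReLU networks and almost every dataset, the constrained path follows the lexicographic rule up to the margin $2\gamma_2-\gamma_1$. It then maximizes the sensitivity $\mathcal R_\eta$, which comes from the rotation of the neurons. On open sets of data this overrides the next margin and changes the classifier.

Three questions remain. Our results do not say how ties in $\mathcal R_\eta$ are broken; we expect further criteria at other sums of the gaps $\gamma_k-\gamma_1$. For deeper networks, we do not know how far beyond $\gamma_2$ the rule extends. Finally, we have studied global minimizers, and make no claim about the path of gradient descent.

## References

Abernethy, J., Schapire, R. E., and Syed, U. Lexicographic optimization: Algorithms and stability. *AISTATS*, 2024. arXiv:2405.01387.

Alvarez, F. Absolute minimizer in convex programming by exponential penalty. *Journal of Convex Analysis*, 7:197–202, 2000.

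Bolte, J., Daniilidis, A., and Lewis, A. S. Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, 36, 2011.

Bonnans, J. F. and Shapiro, A. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

Cominetti, R. and San Martín, J. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming*, 67, 1994.

Egger, A. and Huotari, R. The Pólya algorithm on convex sets. *Journal of Approximation Theory*, 56, 1989.

Kim, S., Mishkin, A., and Pilanci, M. Exploring the loss landscape of regularized neural networks via convex duality. *ICLR*, 2025. arXiv:2411.07729.

Mishkin, A. and Pilanci, M. Optimal sets and solution paths of ReLU networks. *ICML*, 2023. arXiv:2306.00119.

Nacson, M. S., Gunasekar, S., Lee, J. D., Srebro, N., and Soudry, D. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. *ICML*, 2019. arXiv:1905.07325.

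Pilanci, M. and Ergen, T. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. *ICML*, 2020.

Rosset, S., Zhu, J., and Hastie, T. Boosting as a regularized path to a maximum margin classifier. *JMLR*, 5, 2004a.

Rosset, S., Zhu, J., and Hastie, T. Margin maximizing loss functions. *Advances in Neural Information Processing Systems 16*, 2004b.

van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Wei, C., Lee, J. D., Liu, Q., and Ma, T. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

Xu, D., Ye, Y., and Ruan, C. Understanding the role of importance weighting for deep learning. *ICLR*, 2021. arXiv:2103.15209.

# Appendix

## A Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* We use three standard facts (van den Dries, 1998, Chapters 2, 3 and 7).

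- A set defined by a first-order formula over the real ordered field is semialgebraic.
- The members of a semialgebraic family of finite sets have bounded cardinality.
- A semialgebraic function on an open set is $C^2$ outside a relatively closed semialgebraic set of lower dimension. An integer-valued one is therefore locally constant outside such a set.

General position fails only on a proper algebraic subset. On its complement, $z^*$ and the signs of $z_n^*-z_{n'}^*$ are semialgebraic functions of $X$. Removing a closed set of lower dimension secures condition 1 of Definition 1.

On the remaining set, $\lambda^*$, the rank of $\nabla^2V(\mathbf 1)$ and the number of contacts are semialgebraic. So are the contacts themselves, listed in dictionary order, and all the signs in condition 3. Removing finitely many further closed sets of lower dimension secures conditions 2 and 3. Openness is part of the definition. ∎

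*Proof of Lemma 4.* The set $D$ is the intersection of the unit ball of $h$ with the nonnegative orthant, and their interiors meet. Also, $\partial h(\lambda^*)$ is the convex hull of the columns of $A$. The normal cone of $D$ at $\lambda^*$ is therefore

$$\mathcal N=\{Ac-p:\ c\ge0,\ p\ge0,\ p_n=0\text{ whenever }\lambda_n^*>0\}.$$

Near $\mathbf 1$, this cone coincides with $\{b:\nabla V(b)=\lambda^*\}$. The identity $V_X(b\odot b')=V_{X^b}(b')$, where $\odot$ is the entrywise product, shows that $\nabla^2V(b)$ has constant rank near $\mathbf 1$. By the constant rank theorem, $\mathcal N$ is a $C^1$ manifold near $\mathbf 1$, with tangent space $\ker\nabla^2V(\mathbf 1)$.

If the tangent cone of a convex set at a point is a linear space, then the point is relatively interior, and that space is parallel to the affine hull. Hence

$$\mathbf 1\in\operatorname{ri}\mathcal N,\qquad\operatorname{span}\mathcal N=\ker\nabla^2V(\mathbf 1).\tag{6}$$

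A relatively interior point of a finitely generated cone is a strictly positive combination of the generators. So $\mathbf 1=Ac-p$, where all $c_j>0$ and $p_n>0$ exactly when $\lambda_n^*=0$. Pairing with $\lambda^*$ gives $\sum_jc_j=1/\gamma_1$.

Put $c^\circ=\gamma_1c$. Then $Ac^\circ\in K$ equals $\gamma_1$ on the support of $\lambda^*$ and exceeds $\gamma_1$ elsewhere. Every max-margin vector equals $\gamma_1$ on that support, so the support is $S_1$. The same argument applies to $X^b$, which is generic and has the same set $S_1$. This proves (a).

We now have $\mathcal N^\perp=\mathcal T$. Part (b) follows from (6) and the symmetry of the Hessian. ∎

## B Proof of Lemma 5

Consider the linear program

$$\max_{c\ge0,\ \gamma}\ \gamma\quad\text{s.t.}\quad(Ac)_n=\gamma_1\ \ (n\in S_1),\qquad(Ac)_n\ge\gamma\ \ (n\notin S_1).$$

Pairing with $\lambda^*$ shows that every feasible $c$ sums to one, so $Ac\in K$. By (2) and the definition of $z^*$, the optimal value is $\gamma_2$, and it is attained with $Ac=z^*$.

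An optimal dual vector $\eta$ satisfies $A^\top\eta\le0$ and is a probability vector off $S_1$. By complementary slackness, it vanishes outside $S_1\cup S_2$ and satisfies $\eta\cdot z^*=0$. It is thus a second multiplier.

Now let $\eta$ be any second multiplier, and take $b\in\mathbf 1+\mathcal T^\perp$ near $\mathbf 1$. By Lemma 4(b), $X^b$ has the same contacts as $X$. So $b\odot z^*(X^b)=Ac$ for some $c\ge0$. Put $g(b)=\gamma_2(X^b)/\gamma_1(X^b)$, which is differentiable. From $A^\top\eta\le0$ we obtain

$$\sum_{n\in S_1}\eta_nb_n+g(b)\sum_{n\in S_2}\eta_nb_n\le0,$$

with equality at $b=\mathbf 1$. Differentiating in a direction $v\in\mathcal T^\perp$ gives

$$\sum_{n\in S_1}\eta_nv_n+g(\mathbf 1)\sum_{n\in S_2}\eta_nv_n=-\nabla g(\mathbf 1)\cdot v .$$

The right side does not depend on $\eta$. The coordinate vectors indexed by $S_2$ belong to $\mathcal T^\perp$, so this equation determines $\eta$ on $S_2$. It then determines $\eta\cdot v$ for every $v\in\mathcal T^\perp$. ∎

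## C Proof of Lemma 6

This is a second-order expansion of an optimal value, of the type studied by Bonnans & Shapiro (2000). We prove it directly because we need it at a moving base point.

Write $u'=u_j(b)$, $\alpha=(A(b)^\top\xi)_j$ and $Q^b_j(r)=u'\cdot r-\psi_{j,\lambda(b)}(r)$. By genericity, $u'$ and $u_j$ have the same sign pattern on the inputs, so $Q_j^b$ is the function (3) of the dataset $X^b$. It is nonnegative, has the same zero set as $Q_j$, and tends to $Q_j$ locally uniformly.

Each $u\in U_j$ can be written as $u=\sqrt{1-|r|^2}\,u'+r$ with $r\perp u'$. Treating the indices inside and outside $Z_j$ separately gives the exact identity

$$s_j\phi_{\lambda(b)+\varepsilon\xi}(u)=(1+\varepsilon\alpha)\sqrt{1-|r|^2}-Q_j^b(r)+\varepsilon\,\psi_{j,\xi}(r).\tag{7}$$

*Upper bound.* Let $r$ maximize (7) over the cap. Comparison with $r=0$ gives

$$\tfrac12(1+\varepsilon\alpha)|r|^2+Q_j^b(r)\le\varepsilon\,\psi_{j,\xi}(r)=O(\varepsilon|r|).$$

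Thus $v=r/\varepsilon$ is bounded and $Q_j^b(v)=O(\varepsilon)$. Every limit point of $v$ is therefore feasible in the definition of $R_j$. Moreover,

$$\frac{h_j(\lambda(b)+\varepsilon\xi)-1-\varepsilon\alpha}{\varepsilon^2}\le\psi_{j,\xi}(v)-\tfrac12(1+\varepsilon\alpha)|v|^2 ,$$

and the right side has limit superior at most $R_j(\bar\xi)/2$.

*Lower bound.* Let $\bar v$ attain $R_j(\bar\xi)$, and set $v=\bar v-(\bar v\cdot u')u'$. Then $v\perp u'$ and $v\to\bar v$. Since $u'\cdot x_n=0$ for $n\in Z_j$, we have $Q_j^b(v)=Q_j^b(\bar v)=0$. Substituting $r=\varepsilon v$ in (7) gives the matching bound. ∎

## D Proof of Lemma 7

Choose $\theta_i\in\Theta_c(\rho_i)$ with $\rho_i\to\infty$ and $\theta_i\to\theta^\infty$. Let $c=c(\theta^\infty)$, so that $z=Ac$.

**Step 1. The loss weights.** Let $\lambda^i_n$ be proportional to $\exp(-\rho_i^2f_n(\theta_i))$, normalized by $h(\lambda^i)=1$. Since $h$ is a norm, $\max_n\lambda_n^i$ is bounded above and away from zero. As $\min_nz_n=\gamma_1$, this gives the rates in (a).

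The vector $f(\theta_i)$ minimizes the loss over the convex set $K$. First-order optimality says that it maximizes the linear functional $\lambda^i$ over $K$, so $\lambda^i\cdot f(\theta_i)=1$.

Any limit point $\bar\lambda\in D$ of $\lambda^i$ is supported on $\{n:z_n=\gamma_1\}$ and satisfies $\bar\lambda\cdot z=1$. It therefore attains $V(\mathbf 1)$. Hence $\lambda^i\to\lambda^*$ and $\varepsilon_i\to0$, which completes (a).

By Lemma 2, all nonzero units of $\theta_i$ are at contacts of $\lambda^i$. If $c_j>0$, one of these units eventually has sign $s_j$ and direction in $U_j$. So for large $i$,

$$h_j(\lambda^i)\le1\ \text{ for all }j,\qquad h_j(\lambda^i)=1\ \text{ whenever }c_j>0.\tag{8}$$

**Step 2. The base point.** Let $P$ be the orthogonal projection onto $\mathcal T$. By Lemma 4(b), the map $b\mapsto P\lambda(b)$ from $\mathbf 1+\mathcal T$ to $\mathcal T$ has an invertible derivative at $\mathbf 1$. We can therefore choose $b_i\to\mathbf 1$ such that

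$$\Delta^i:=\lambda^i-\lambda(b_i)\quad\text{satisfies}\quad P\Delta^i=\varepsilon_iP\eta .$$

Note that $\Delta^i\to0$. By Lemma 4(a), $\Delta^i_n=\lambda_n^i$ for $n\notin S_1$.

We claim that $|\Delta^i|=O(\varepsilon_i)$. Otherwise, along a subsequence, $\varepsilon_i/|\Delta^i|\to0$ and $\Delta^i/|\Delta^i|$ tends to a unit vector $\xi$. This vector is supported on $S_1$ and satisfies $P\xi=0$. By Lemma 6 and (8), $A^\top\xi\le0$, with equality in the coordinates where $c_j>0$. The vectors $Ac$ and $Ac^\circ$ agree on $S_1$, so

$$c^\circ\cdot A^\top\xi=c\cdot A^\top\xi=0 .$$

All entries of $c^\circ$ are positive, so $A^\top\xi=0$. Thus $\xi\in\mathcal T$, which contradicts $P\xi=0$ and proves the claim.

Pass to a subsequence on which $\Delta^i/\varepsilon_i\to\bar\eta$. Then $P\bar\eta=P\eta$, and Lemma 6 gives

$$h_j(\lambda^i)-1=\big(A(b_i)^\top\Delta^i\big)_j+\frac{\varepsilon_i^2}2\big(R_j(\bar\eta)+o(1)\big).\tag{9}$$

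Dividing by $\varepsilon_i$ and using (8), we obtain $A^\top\bar\eta\le0$ and $\bar\eta\cdot z=c\cdot A^\top\bar\eta=0$. This proves (b).

**Step 3. Cancelling the common margins.** Let $\nu=c(\theta')-c$ and $E=\{n:z_n'=z_n\}$. Then $E\supseteq S_1$, and $A\nu$ vanishes on $E$.

Consider the submatrix of $A(b)$ with rows in $E$ and columns in the support of $\nu$. It is continuous and has constant rank near $b=\mathbf 1$, so the orthogonal projection onto its kernel is continuous. Projecting $\nu$ yields vectors $\nu^i\to\nu$ such that $A(b_i)\nu^i$ vanishes exactly on every coordinate in $E$. For large $i$, they have the same sign pattern as $\nu$.

If $\nu_j^i<0$, then $c_j>0$. So (8) gives $\sum_j\nu_j^i\,(h_j(\lambda^i)-1)\le0$. Substituting (9), we find

$$\sum_{n\notin E}\lambda_n^i\,\big(A(b_i)\nu^i\big)_n+\frac{\varepsilon_i^2}{2}\Big(\sum_j\nu_jR_j(\bar\eta)+o(1)\Big)\le0 .$$

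Since $A(b_i)\nu^i\to z'-z$, this is (4). ∎

## E Proof of Theorem 3

We construct a reference dataset and prove the conclusions for all generic datasets sufficiently close to it. By Lemma 3, these form a nonempty open set. Vectors are written in coordinates $0,\dots,4$ and padded with zeros. The symbol $\approx$ denotes an error that tends to zero as the dataset approaches the reference.

**Step 1. The reference dataset.** For $t\in\{\pm1\}^4$ let

$$u_t=\frac{(4;\,t_1,t_2,t_3,t_4)}{\sqrt{20}},\qquad\pi_0(t)=1,\qquad\pi_k(t)=\frac{1+t_k}2\quad(1\le k\le4).$$

Then $u_t=\sum_{k=0}^4\pi_k(t)p_k$, where

$$p_0=\frac{(4;-1,-1,-1,-1)}{\sqrt{20}},\qquad p_k=\frac{2e_k}{\sqrt{20}}\quad(1\le k\le4).$$

The product $u_t\cdot p_k$ is positive when $\pi_k(t)=1$ and negative otherwise. The vertices of the parallelotope $\sum_k[0,p_k]$ are the sixteen unit vectors $u_t$ and sixteen vectors of squared norm at most $16/20$. By strict convexity of the ball, all its points other than the $u_t$ have norm less than one.

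Split each $p_k$ into a sum of $d$ linearly independent vectors $p_{k1},\dots,p_{kd}$ close to $p_k/d$. For example, add to $p_k/d$ the vertices of a small simplex in $p_k^\perp$ centered at the origin. If the simplices are small enough, each $u_t\cdot p_{kl}$ has the sign of $u_t\cdot p_k$, and

$$\text{every subset sum of the }p_{kl}\text{, except the sixteen sums }u_t,\text{ has norm less than }1.\tag{10}$$

Let $t^+=(1,1,1,1)$, and set

$$\mu_0=\frac{2(2\Gamma_2-1)}{\Gamma_3}-1\in(-1,1),\qquad c_-=\frac{1-\mu_0}{32}.$$

The reference dataset has four parts.

- There are five *clusters* of $d$ positive samples each. The sample $x_{kl}$ is the positive multiple of $p_{kl}$ for which $\frac1{16}\sum_t\sigma(u_t\cdot x_{kl})=1$. Its activation pattern on the neurons $u_t$ is $\pi_k$.
- There is one negative sample, $x_-=-u_{t^+}/c_-$.
- There are five positive samples $x^{(r)}=\sqrt{20}\,\Gamma_2\,q_r$, with $q_r$ given in the table below. The last column of the table is used in Step 4.
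- There is one positive sample $x_\star=2\sqrt{20}\,\Gamma_3\,(-3;4,4,4,4)$. Among the $u_t$, only $u_{t^+}$ is active on it, and $u_{t^+}\cdot x_\star=8\Gamma_3$.

| $r$ | $q_r$ | activation pattern | $\ell_r(m)$ |
|---|---|---|---|
| 1 | $(-1;\,4,4,-1,0)$ | $\pi_1\pi_2$ | $-m_4$ |
| 2 | $(-1;\,4,4,1,-1)$ | $\pi_1\pi_2$ | $m_4-m_3$ |
| 3 | $(-1;\,4,1,1,4)$ | $\pi_1\pi_4$ | $m_3+m_2$ |
| 4 | $(-1;\,-1,1,4,4)$ | $\pi_3\pi_4$ | $m_1-m_2$ |
| 5 | $(-1;\,0,-1,4,4)$ | $\pi_3\pi_4$ | $-m_1$ |

No $u_t$ is orthogonal to a sample. The vector $x_-$ has negative inner product with every $u_t$ and with every positive sample. All these signs persist under small perturbations.

**Step 2. The box of neurons persists.** Let $\mathcal Z$ be the set of $p=(p_0,\dots,p_4)\in(\mathbb R^d)^5$ for which all sixteen vectors $u_t=\sum_k\pi_k(t)p_k$ have norm one. An invertible linear change of variables gives $u_t=\omega_0+\sum_{k=1}^4t_k\omega_k$.

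Expanding $|u_t|^2-1$ in the monomials of $t$ shows that the sixteen equations are linearly equivalent to eleven: the $\omega_k$ are pairwise orthogonal, and $\sum_{k=0}^4|\omega_k|^2=1$. At the reference point the $\omega_k$ are linearly independent, so these eleven equations have independent differentials. Hence $\mathcal Z$ is a manifold near that point. Its tangent space is

$$\{\dot p:\ u_t\cdot\dot u_t=0\text{ for all }t\},\qquad\text{where }\dot u_t=\sum_k\pi_k(t)\dot p_k .$$

Define $\Psi:\mathcal Z\times\mathbb R^{16}\to(\mathbb R^d)^5$ by $\Psi_k(p,c)=\sum_tc_t\pi_k(t)u_t$. We claim that $\Psi$ is a submersion at the reference point, with $c_t=1/16$. Let $\dot p$ be orthogonal to the image of its differential, and note that $\langle\dot p,\Psi\rangle=\sum_tc_t\,u_t\cdot\dot u_t$. Varying $c$ gives $u_t\cdot\dot u_t=0$ for all $t$, so $\dot p$ is tangent to $\mathcal Z$. Varying $p$ in the direction $\dot p$ then gives $\sum_tc_t|\dot u_t|^2=0$. Thus $\dot p=0$, as claimed.

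For a nearby dataset, let $g_k$ be the unique vector with $g_k\cdot x_{kl}=1$ for all $l$. At the reference dataset, $(g_k)_k$ is the reference value of $\Psi$. By the submersion theorem, we can solve $\Psi(p,\bar c)=(g_k)_k$ with $p\in\mathcal Z$ near its reference value and $\bar c_t\approx1/16$. From now on, $p_k$, $\omega_k$ and $u_t$ refer to this solution.

**Step 3. The max-margin solutions.** Expand $p_k=\sum_l\lambda_{kl}x_{kl}$. By continuity, the coefficients are positive and the vectors $\lambda_{kl}x_{kl}$ satisfy (10). Put $\lambda_-=1/|x_-|$ and $u_-=x_-/|x_-|$, and let the remaining six entries of $\lambda$ be zero. Then

$$\phi_\lambda(u)=\max_{B}\ u\cdot\sum_{(k,l)\in B}\lambda_{kl}x_{kl}\ -\ \sigma(u\cdot u_-),$$

where $B$ ranges over all sets of cluster samples. It follows that $h(\lambda)=1$, and that the contacts of $\lambda$ are exactly the sixteen pairs $(+,u_t)$ and the pair $(-,u_-)$.

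Consider networks on these contacts with margin $1$ on the clusters and on $x_-$. The mass at $u_-$ must be $1/|x_-|\approx c_-$. The other masses must satisfy $\sum_t(c_t-\bar c_t)\pi_k(t)u_t=0$ for all $k$. Since the $\omega_k$ are independent, this says that $c-\bar c$ is orthogonal to all polynomials in $t$ of degree at most two. With $\chi(t)=t_1t_2t_3t_4$, the solutions are

$$c_t=\bar c_t+\frac{\chi(t)}{16}\Big(\mu+\sum_{k=1}^4m_kt_k\Big),\qquad(m,\mu)\in\mathbb R^4\times\mathbb R.\tag{11}$$

At $(m,\mu)=(0,\mu_0)$, all masses are positive. The five samples $x^{(r)}$ have margins $\approx\Gamma_2>1$, and $x_\star$ has margin $\approx2\Gamma_2-1>1$. The total mass of this network equals the pairing of $\lambda$ with its margin vector, which is $\lambda\cdot\mathbf 1$. By (1), $\lambda$ is therefore optimal, so $\lambda=\lambda^*$.

By (2), the max-margin predictors, divided by $\gamma_1$, are exactly the networks (11) with nonnegative masses and all margins at least $1$. Each needs at most $17\le W$ units.

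**Step 4. The lexicographic solution.** The function $t\mapsto\sigma(u_t\cdot x^{(r)})$ has degree at most three. The margin of $x^{(r)}$ under (11) is therefore an affine function of $m$ that is exactly independent of $\mu$. At the reference dataset it equals $\Gamma_2(1+\ell_r(m)/4)$. For instance, for $r=1$,

$$\Gamma_2\sum_tc_t\,\frac{(1+t_1)(1+t_2)}4\,(4-t_3)=\Gamma_2\Big(1-\frac{m_4}4\Big).$$

The five forms $\ell_r$ have rank four and sum to zero. For nearby data, the five linear parts thus have rank four and a unique linear relation whose coefficients sum to one. These coefficients are $\beta_r\approx1/5$, and in particular are positive. Hence the minimum of the five margins has a unique maximizer $m^*\approx0$, at which all five are equal and $\approx\Gamma_2$.

Fix $m=m^*$. The masses are nonnegative for $\mu$ in an interval with endpoints $\mu_{\min}\approx-1$ and $\mu_{\max}\approx1$. On this interval the margin of $x_\star$ is an increasing affine function, $\approx\Gamma_3(1+\mu)/2$. Since $\Gamma_3>\Gamma_2$, the unique lexicographic predictor is given by $(m^*,\mu_{\max})$. The set $S_2$ consists of the five samples $x^{(r)}$, and $S_3$ consists of $x_\star$. This proves part 1.

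The set $\Theta_\tau$ corresponds to $m=m^*$ and $\mu\in[\mu_\tau,\mu_{\max}]$. Here $\mu_\tau\approx\mu_0$ is the value at which $x_\star$ has margin $\tau/\gamma_1$ under (11).

**Step 5. The limit of the constrained path.** Let $\eta$ be a second multiplier. At $(m^*,\mu_\tau)$ all masses are positive and $c\cdot A^\top\eta=0$, so $A^\top\eta=0$. Consequently the $\eta$-weighted sum of the five second-level margins does not depend on $m$. The restriction of $\eta$ to $S_2$ is thus $(\beta_r)_r$.

No contact lies on a kink, and $\phi_\eta(u_t)=0$. Therefore

$$R_t(\eta)=\Big|\sum_n\eta_n\,\mathbb 1[u_t\cdot x_n>0]\,x_n\Big|^2 .$$

By (11), the derivative of $\mathcal R_\eta/\gamma_1$ in $\mu$ is the coefficient of $\chi$ in this function of $t$. A product of two of the activation patterns involves all four variables only when one pattern is $\pi_1\pi_2$ and the other is $\pi_3\pi_4$. The coefficient is thus

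$$\frac18\big(\beta_1x^{(1)}+\beta_2x^{(2)}\big)\cdot\big(\beta_4x^{(4)}+\beta_5x^{(5)}\big)\approx\frac{\Gamma_2^2}{10}\,(-2;8,8,0,-1)\cdot(-2;-1,0,8,8)=-\frac65\,\Gamma_2^2 .$$

So $\mathcal R_\eta$ is strictly decreasing in $\mu$. By Theorem 2, every element of $\Theta_c^\infty$ has $\mu=\mu_\tau$. This proves part 2.

**Step 6. The classifiers differ.** Let $x=(-3;-4,4,4,4)$. Among the positive neurons, only the one with $t=(-1,1,1,1)$ is active on $x$. The output at $x$ of the network (11) with $m=m^*$ is

$$\approx\frac4{\sqrt{20}}\left(\frac{1-\mu}{16}-\frac{1-\mu_0}{32}\right).$$

This is negative at $\mu_{\max}$ and positive at $\mu_\tau$. Both signs persist on a neighborhood of $x$, which proves part 3. ∎

## F Proof of Proposition 1

The functions $\gamma_1(X)$ and $\gamma_2(X)$ are semialgebraic, where we set $\gamma_2=\gamma_1$ if there is only one level. Hence almost every $X$ with $\gamma_1>0$ has a neighborhood on which $\gamma_1$ is positive and $C^1$, $\gamma_2$ is continuous, and the set $S=\{n:x_n\cdot\nabla_{x_n}\gamma_1\ne0\}$ is constant.

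Suppose that a max-margin solution has $f_n>\gamma_1$. A small rescaling of $x_n$ in either direction then cannot lower $\gamma_1$, so $n\notin S$. Thus all max-margin solutions have margin $\gamma_1$ on $S$.

Conversely, slightly shortening all inputs outside $S$ leaves $\gamma_1$ unchanged. A max-margin solution for the shortened data has, on the original data, margin greater than $\gamma_1$ outside $S$. So every lexicographic solution has $S_1=S$, throughout the neighborhood.

Assume that there is a second level, and let $\theta_i\in\Theta_c(\rho_i)$ converge to $\theta$, with $\rho_i\to\infty$. Define

$$b_n^i=\begin{cases}f_n(\theta_i)/\gamma_1,&n\in S,\\ \min\{1,f_n(\theta_i)/\gamma_1\},&n\notin S.\end{cases}$$

Then $b^i\to\mathbf 1$, and $\theta_i$ witnesses that $\gamma_1(X^{b^i})\ge\gamma_1$. Let $\theta_i'$ be a lexicographic solution for $X^{b^i}$. On the original data it satisfies $f_n(\theta_i')\ge f_n(\theta_i)$ for $n\in S$, and $f_n(\theta_i')\ge\gamma_2-o(1)$ for $n\notin S$.

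Let $L$ be the depth. Optimality of $\theta_i$ now gives

$$\sum_{n\notin S}e^{-\rho_i^Lf_n(\theta_i)}\le\sum_{n\notin S}e^{-\rho_i^Lf_n(\theta_i')}\le Ne^{-\rho_i^L(\gamma_2-o(1))}.$$

Hence $\min_{n\notin S}f_n(\theta)\ge\gamma_2$. The reverse inequality follows from the definition of $\gamma_2$. ∎
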